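# The Price of a Black-Box Follower in Decentralized Bi-Level Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized bi-level reinforcement learning (RL), a leader shapes the decision problem of a farsighted, entropy-regularized follower that it cannot control. We ask how much interaction the leader needs to reach a *global* optimum when the follower is a black box: its policy, values and algorithm are hidden, and it is only known to have small regret. The answer depends on the follower's private information. Let $\rho$ be the range of the follower's return divided by its regularization strength. If the follower learns from scratch and its rewards are visible, the leader attains $\sqrt T$ regret with polynomial constants, whichever algorithm with polylogarithmic regret the follower runs. If the follower may know the environment in advance, an additive term of order $e^{\rho}$ appears. If its rewards are hidden, this term becomes $e^{2\rho}$. We prove that both exponents are optimal. The upper bounds cover configurable Markov decision processes and 2-player Markov games with continuous states and arbitrary leader parameterizations. They require neither resets nor identifiability of the follower's reward.

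## 1 Introduction

Bi-level RL describes a leader whose payoff is determined by how another agent adapts to its decision. The leader selects $\theta$, which may specify an environment, an incentive scheme or a policy, and the follower solves the resulting Markov decision process (MDP):

$$
\max_{\theta\in\Theta}\ J_L(\theta,g^{\theta\dagger})\quad\text{(Leader)},\qquad g^{\theta\dagger}=\arg\max_g J_F(\theta,g)\quad\text{(Follower)}.
$$

In the decentralized setting, the leader has no say in how the follower optimizes. Kudo et al. (2026) estimate the hypergradient in this setting from ordinary trajectories. They assume an exactly optimal follower that discloses its policy and values, and they leave suboptimal and black-box followers open.

We treat both difficulties at once and measure the leader against the globally optimal $\theta$. The obstacle is that the follower decides which data exist. The leader learns nothing about an option that the follower declines, yet it may need to understand that option in order to make it attractive.

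We determine the exponential cost of this obstacle. Let $R$ bound the follower's return, let $\beta$ be its regularization strength, and put $\rho=R/\beta$. Over $T$ episodes, the leader's regret is a $\sqrt T$ term with polynomial constants plus the following additive term, up to polynomial factors.

| Follower | Rewards visible | Rewards hidden |
|---|---|---|
| Learns from scratch | none | $e^{2\rho}$ |
| May know the model | $e^{\rho}$ | $e^{2\rho}$ |

Theorems 1 and 2 give the upper bounds, and Theorem 3 shows that no exponent in the table can be lowered. In particular, when rewards are visible, a follower that is still learning is exponentially easier to lead than one that always responds optimally.

Two arguments drive the upper bounds. First, a learning follower's regret guarantee holds in every model that still fits the data, so the follower must perform the exploration that the leader needs. Second, a new stability inequality bounds the change in a best response by the model error along the follower's own trajectories. It pays one exponential factor for the whole episode, and only at second order.

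## 2 Preliminaries

#### Entropy Regularization

An episode is a trajectory $\tau=(s_1,b_1,\dots,s_H,b_H,s_{H+1})$. States include their step index, and $s_1$ is fixed. A random start is modeled by an extra step. All spaces are standard Borel and all maps are measurable.

Policies are densities with respect to a probability measure $\nu$ on the follower's actions. A uniform $\nu$ gives the usual entropy bonus, up to a constant. For a kernel $p$, write $pV(s,b)=\int V\,dp(\cdot\mid s,b)$. Given a reward $r$ and a discount factor $\gamma\in[0,1]$, the best response $g^\dagger$ is defined by $V(s_{H+1})=0$ and

$$
Q=r+\gamma pV,\qquad V(s)=\beta\log\int e^{Q(s,b)/\beta}\,d\nu(b),\qquad g^\dagger(b\mid s)=e^{(Q(s,b)-V(s))/\beta}.
$$

#### Configurable Markov Decision Process

The set $\Theta$ is arbitrary. A *model* $M$ assigns a kernel $p_M^\theta$ and a follower reward $r_M^\theta$ to every $\theta$. We write $g_M^\theta$ for the best response, $P_M^{\theta,g}$ for the law of $\tau$ under a policy $g$, and $P_M^\theta$ for its law under $g_M^\theta$. The subscript $*$ denotes the true model $M_*$.

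The leader's return is a known function $U^\theta(\tau)\in[0,1]$. This allows any leader discount, and it covers unknown but observed rewards, which can be recorded in the next state. Let $J_M(\theta)=\mathbb E_{P_M^\theta}U^\theta$, and let $\theta(M)$ be a maximizer.

**Assumption 1 (Model class).** The leader knows a finite class $\mathcal M\ni M_*$. Rewards have the form $r_M^\theta=r_0^\theta+\langle\phi^\theta,\omega_M\rangle$, with known $r_0^\theta$, known bounded features $\phi^\theta$, and $\omega_M\in\mathbb R^d$. They are nonnegative, and $\sum_{j\ge h}\gamma^{j-h}r_M^\theta(s_j,b_j)\le R$ for every $h$ and every sequence of states and actions.

Thus $0\le Q,V\le R$. We set

$$
\rho=R/\beta,\qquad L=\log(4T|\mathcal M|),
$$

and enlarge $R$ if necessary so that $\rho\ge1$. Rewards are *visible* if $d=0$ and *hidden* if $d\ge1$. The visible case includes unknown follower rewards that the leader observes: record each in the next state and pay it one step later, with the appropriate scaling when $0<\gamma<1$.

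The transitions need not be linear. We measure their complexity by an eluder-type coefficient from single-agent RL (Russo and Van Roy 2013; Liu et al. 2023). Let $\operatorname{hel}(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For $x=(\theta,s,b)$, let $\operatorname{hel}_M(x)=\operatorname{hel}(p_M^\theta(\cdot\mid s,b),p_*^\theta(\cdot\mid s,b))$. Define $D_h$ as the least number, at least $1$, such that

$$
\sum_{i<t}\operatorname{hel}_{M_t}(x_i)\le\Lambda\ \text{ for all }t\le T\quad\Longrightarrow\quad\sum_{t\le T}\operatorname{hel}_{M_t}(x_t)\le D_h\Lambda
$$

for every $M_*$, every $\Lambda\ge1$, and all sequences of models $M_t$ and step-$h$ points $x_t$. Put $D=\sum_hD_h\ge H$.

If $\operatorname{hel}_M(x)$ depends on $x$ only through one of $m$ labels, then $D_h\le m(3+\log T)$, because the $j$-th repeat of a label contributes at most $\Lambda/j$. Appendix A.1 treats linear Gaussian dynamics.

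#### 2-Player Markov Game

Suppose the leader plays a policy $f_\theta$, and the follower sees the leader's action $a$ before moving. This is a configurable MDP with state $(s,a)$ and kernel $p(s'\mid s,a,b)f_\theta(a'\mid s')$. The factor $f_\theta$ cancels in $\operatorname{hel}_M$. A finite game therefore has $D=O(|\mathcal S||\mathcal A||\mathcal B|\log 2T)$, however the leader's policies are parameterized.

#### Black-Box Followers

In round $t=1,\dots,T$, the leader announces $\theta_t$. The follower then chooses a policy $g_t$, which may use the history within the episode. The leader sees only one trajectory $\tau_t\sim P_*^{\theta_t,g_t}$. Its regret is

$$
\operatorname{Reg}=\sum_{t=1}^T\Big(J_*(\theta(M_*))-\mathbb E_{P_*^{\theta_t,g_t}}U^{\theta_t}\Big).
$$

The follower's loss in round $t$, evaluated in model $M$, is

$$
k_t(M)=\operatorname{KL}\big(P_M^{\theta_t,g_t}\,\big\|\,P_M^{\theta_t}\big).
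$$

For $\gamma=1$, the quantity $\beta k_t(M)$ is exactly the suboptimality of $g_t$ in the regularized objective. For $\gamma<1$, it is at most the expected sum of the suboptimalities at the visited states.

**Definition 1.**

- A follower is *$C$-rational* if, against every leader, $\sum_tk_t(M_*)\le C$ with probability at least $1-1/T$. It may depend on $M_*$ in any way.
- A follower is *$C$-prior-free* if it is a single algorithm that uses only the announcements, the trajectories, its own rewards and its own randomness, and if

$$
\Pr\nolimits_M\Big[\sum_tk_t(M)>C\Big]\le e^{-4L}
$$

  for every $M\in\mathcal M$ and every leader.

The exact best response is $0$-rational. Every $C$-prior-free follower is $C$-rational. Within its budget $C$, a follower may err adversarially.

The confidence level $e^{-4L}$ costs only a constant factor in a regret bound that depends on the failure probability $\delta$ through $\log(T|\mathcal M|/\delta)$. It separates learning a model from checking a good guess, and Theorem 3 shows that a requirement of this order is necessary.

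## 3 Related Works

**Bi-Level RL with Hypergradients.** Thoma et al. (2024), Yang, Gao, and Yuan (2025), and Kudo et al. (2026) derive hypergradients for regularized followers. Saxena, Gaur, and Aggarwal (2026) improve the sample complexity of reaching a stationary point. Kusaka et al. (2026) handle hidden linear rewards by inverse RL. Their theory assumes exact best responses and a rank condition that identifies the reward. These methods seek local solutions.

**Learning from Best Responses.** The closest work is Chen, Wang, and Yang (2023), who obtain $\sqrt T$ regret by optimistic maximum likelihood against exact regularized responses. For farsighted followers, their analysis normalizes the reward by a linear constraint and compounds an exponential factor over the steps of an episode.

For myopic followers, Zhang (2026) obtains the minimax leading term and proves lower bounds on search. The additive cost there is polynomial for finite states and a fixed number of follower actions. Theorem 3 shows that this fails for farsighted followers with two actions. Our hard instances build on the outside option in the "curse of expertise" of G. Zhao et al. (2023), who study cooperative bandits.

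Moving an exponential constant into an additive term goes back to logistic bandits (Faury et al. 2020). Schlaginhaufen and Kamgarpour (2026) analyze inverse RL through the related property of self-concordance.

**Learning Followers.** Kao, Wei, and Subramanian (2022) study cooperative players who both learn. Donahue et al. (2024) and Scheid et al. (2024) study bandit games with a follower that has a regret guarantee.

In contrast, we treat general-sum sequential problems with unknown transitions and an unknown follower algorithm. To our knowledge, neither the polynomial guarantee in this generality nor the optimal exponents were known.

## 4 Proposed Approach

The leader selects the most favorable model that fits the data and commits to that model's optimal $\theta$. It keeps this commitment until the data clearly reject the model. Section 4.3 gives the algorithm, and Appendix A contains the proofs.

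### 4.1 Regret against Prior-Free Followers

**Theorem 1.** *Suppose that rewards are visible. Against every $C$-prior-free follower, Algorithm 1 satisfies*

$$
\mathbb E\operatorname{Reg}\le7\sqrt{DL(1+C)T}.
$$

*The algorithm does not need to know $C$.*

The term $\sqrt{DLT}$ is the usual guarantee for a single agent that controls every action. Losing control of the follower therefore costs a factor $\sqrt{1+C}$ in the bound.

To see why, suppose the leader holds an incorrect model $M$. While $M$ fits the data, the follower cannot exclude it either, so its guarantee forces it to act almost optimally for $M$. The leader then either earns what $M$ predicts or observes transitions that refute $M$. The change of measure behind this argument is familiar from lower bounds (Lai and Robbins 1985). Here we apply it to one agent to obtain an upper bound for the other.

The next proposition shows that $C$ can be polylogarithmic in $T$. It is a model-based form of the logarithmic regret bound of H. Zhao et al. (2025).

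**Proposition 1.** *If rewards are visible, there is a $C$-prior-free follower with $C=25H\rho^2DL$.*

Against any follower with such a guarantee, the leader's regret is $O(\rho DL\sqrt{HT})$.

### 4.2 Regret against Followers with Private Information

**Theorem 2.** *Let $\kappa=e^\rho$ if rewards are visible and $\kappa=e^{2\rho}$ if they are hidden. Put*

$$
\Psi=H\rho^2\big(DL+HC+dH^2(L+C)\log 2T\big).
$$

*Against every $C$-rational follower, Algorithm 1 satisfies*

$$
\mathbb E\operatorname{Reg}=O\big(\sqrt{\Psi T}+H\kappa\Psi\big),
$$

*with an absolute implied constant.*

The proof gives the same bound for $\mathbb E\sum_t\big(J_*(\theta(M_*))-J_*(\theta_t)\big)$. Hence a uniformly chosen $\theta_t$ is globally $\varepsilon$-optimal in expectation once $T\gtrsim\Psi/\varepsilon^2+H\kappa\Psi/\varepsilon$.

The main tool is the following inequality. Fix a kernel $p$ and a Markov policy $g$, with trajectory law $P^g$. For a function $z(s,b)$, define

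$$
\sigma(z)=\sum_{h=1}^H\big(\mathbb E_{P^g}\,z(s_h,b_h)^2\big)^{1/2}.
$$

**Lemma 1 (On-policy stability).** *Let $g'(b\mid s)=g(b\mid s)e^{w(s,b)-u(s)}$ be a policy, where $w$ and $u$ are bounded and $u$ vanishes on terminal states. Suppose that $w\le\Gamma$ for some $\Gamma\ge0$, and put $z=w-\gamma pu$. Then*

$$
\operatorname{KL}(P^g\|P^{g'})\le\tfrac12e^\Gamma\sigma(z)^2,\qquad
\operatorname{TV}(P^g,P^{g'})\le\tfrac12\sigma(z)+\tfrac12He^\Gamma\sigma(z)^2 .
$$

In our application, $z$ is a Bellman error measured along the true follower's trajectories. With visible rewards, $w$ is a difference of two Q-functions divided by $\beta$, so $\Gamma=\rho$. With hidden rewards, we first subtract a shaping potential (Ng, Harada, and Russell 1999). This removes the part of the reward error that actions cannot reveal, and it raises $\Gamma$ to $2\rho$. The reward itself never has to be identified.

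### 4.3 Implementation

Take transition densities relative to the average kernel of $\mathcal M$. Define the log-likelihood and its deficit by

$$
\ell_t(M)=\sum_{i<t}\sum_h\log p_M^{\theta_i}(s_{i,h+1}\mid s_{i,h},b_{i,h}),\qquad \operatorname{def}_t(M)=\max_{M'}\ell_t(M')-\ell_t(M).
$$

For visible rewards, set $\mathcal V_t=\mathcal M$. For hidden rewards, the leader also tests the follower's actions, and it uses the value of $C$ to do so. To tolerate follower errors, we use a bounded pairwise test (Baraud, Birgé, and Sart 2017; Suresh 2021). With $G_i(M)=\prod_hg_M^{\theta_i}(b_{i,h}\mid s_{i,h})$, set

$$
\mathcal V_t=\Big\{M:\ \max_{M'}\sum_{i<t}\frac{G_i(M')-G_i(M)}{G_i(M')+G_i(M)}\le8(L+C)\Big\}.
$$

**Algorithm 1 (Lazy Optimistic Commitment).** For $t=1,\dots,T$:

1. If $t>1$, $M_{t-1}\in\mathcal V_t$ and $\operatorname{def}_t(M_{t-1})\le3L$, keep $M_t=M_{t-1}$.
2. Otherwise start a new *epoch*. Let $M_t$ maximize $J_M(\theta(M))$ over $\{M\in\mathcal V_t:\operatorname{def}_t(M)\le L\}$. If this set is empty, let $M_t$ maximize $\ell_t$.
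3. Announce $\theta_t=\theta(M_t)$ and observe $\tau_t$.

Optimistic likelihood methods (Liu et al. 2023) and rare switching (Abbasi-Yadkori, Pál, and Szepesvári 2011; Xiong, Wang, and Yang 2024) are standard. Rare switching has a statistical role here, because the analysis charges the follower's budget $C$ once per epoch.

The proofs never use the optimality of $\theta(M)$. If $\theta(M)$ comes from any fixed planner, such as hypergradient ascent inside $M$, the bounds hold relative to what that planner achieves with the true model.

## 5 Lower Bounds

**Task Description.** The hard instances are quizzes. Nature draws a question, the leader's configuration answers it, and the follower's reward depends on whether the answer matches a secret key. Before the quiz, the follower decides whether to enter, and the leader is paid only for entry. Entry is exponentially unlikely unless the configuration already gives many correct answers.

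**Results.**

**Theorem 3.** *Let $\rho\ge1$ and $\eta\in(0,1/2]$. In each of cases (a) and (b), there is a class of configurable MDPs with two follower actions such that every leader has*

$$
\mathbb E\operatorname{Reg}\ge T/4-\lceil\rho\rceil
$$

*for some model and some follower of the stated kind. The number of states and $H,D,L,d,C$ are polynomial in $\rho/\eta$.*

*(a) Rewards are visible and $T\le e^{(1-\eta)\rho}/32$. The follower can be taken to be the exact best response. It can also be taken to satisfy the definition of $C$-prior-free with $e^{-L/5}$ in place of $e^{-4L}$.*

*(b) Rewards are hidden, transitions are known, and $T\le e^{2(1-\eta)\rho}/32$. The follower can be taken to be the exact best response, and it can also be taken to be $C$-prior-free.*

*In addition:*

*(c) For every $T\ge\rho^2$, there is a class with $d=0$, $H=2$, $|\mathcal M|=\lceil4\rho^2\rceil$ and $D=O(\log2T)$ in which every leader has $\mathbb E\operatorname{Reg}\ge\rho\sqrt T/72$ against the exact best response in some model.*

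Parts (a) and (b) exclude every bound of the form $\operatorname{poly}\cdot(\sqrt T+e^{c\rho})$ with $c<1$ and $c<2$, respectively. Part (c) shows that the leading term of Theorem 2 has the right dependence on $\rho$ and $T$, up to logarithms.

The term $\sqrt{CT}$ is also unavoidable for $C\le T$. An indifferent follower can lower its entry probability from $1/2$ by $\frac12\sqrt{C/T}$ in every round and stay within its budget.

Part (a) separates white-box from black-box access as well. In that instance the follower's Q-value for entry is linear in $\theta$, and polynomially many Q-values reveal the key. A leader that sees only trajectories needs exponentially many episodes.

## 6 Conclusion

A leader can compete with the global optimum against a suboptimal black-box follower. The exponential cost comes from the follower's private information. Its exponent is $0$ without such information, $\rho$ with private knowledge of the model, and $2\rho$ with private rewards.

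Our guarantees are statistical: the algorithm searches a finite, realizable model class and calls a planner. Efficient implementations for structured classes, and the optimal polynomial factors in $H$, $D$ and $d$, remain open.

## Appendix A: Proofs

### A.1 Preliminaries

Put $\delta=1/(4T)$, so that $e^{-L}=\delta/|\mathcal M|\le1/4$. Write $x_{t,h}=(\theta_t,s_{t,h},b_{t,h})$ and

$$
e_t(M)=\mathbb E_{P_*^{\theta_t,g_t}}\sum_h\operatorname{hel}_M(\theta_t,s_h,b_h).
$$

We use $\operatorname{TV}^2\le\operatorname{hel}\le\operatorname{KL}$ and Pinsker's inequality $\operatorname{TV}^2\le\operatorname{KL}/2$. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.

For adapted $X_i\in[0,c]$, we have $\mathbb E[e^{-X_i/c}\mid\text{past}]\le\exp(-\mathbb E[X_i\mid\text{past}]/(2c))$. Hence, with probability at least $1-e^{-\lambda}$, for all $t$,

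$$
\sum_{i\le t}\mathbb E[X_i\mid\text{past}]\le2\sum_{i\le t}X_i+2c\lambda.\tag{1}
$$

The next three lemmas are forms of standard tools: the Hellinger chain rule (see Foster et al. 2021), the elliptical potential lemma, and likelihood concentration.

**Lemma 2.** *Let $Y_1,\dots,Y_n\ge0$ be adapted, with $\mathbb E[Y_j^2\mid\text{past}]\le1$ and $\mathbb E[Y_j\mid\text{past}]=1-\eta_j/2$. Then $\mathbb E(1-\prod_jY_j)_+^2\le\mathbb E\sum_j\eta_j$.*

*Proof.* Condition on the past, and let $X=\prod_{i<j}Y_i$. If $X\le1$, then $\mathbb E(1-XY_j)^2\le(1-X)^2+X\eta_j$. If $X>1$, then $\mathbb E(1-XY_j)_+^2\le\mathbb E(1-Y_j)^2\le\eta_j$. Sum over $j$. ∎

Apply the lemma to the factors $Y_h=\sqrt{p_M/p_*}$ of one episode, and use $(1-y^2)_+\le2(1-y)_+$. For any policy $g$, this gives

$$
\operatorname{TV}(P_*^{\theta,g},P_M^{\theta,g})\le2\Big(\mathbb E_{P_*^{\theta,g}}\sum_h\operatorname{hel}_M(\theta,s_h,b_h)\Big)^{1/2}.\tag{2}
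$$

**Lemma 3.** *Let $X_t,W_t$, $t\le T$, be positive semidefinite $m\times m$ matrices. Suppose that $\operatorname{tr}(X_iW_t)\le\Lambda$ for all $i,t$, and that $\sum_{i<t}\operatorname{tr}(X_iW_t)\le\Lambda$ for all $t$. Then $\sum_t\operatorname{tr}(X_tW_t)\le3m\Lambda\log(1+T)$.*

*Proof.* Let $S_t=T^{-1}\sum_{i\le T}X_i+\sum_{i\le t}X_i$, and restrict to the range of $S_0$. We have $X_t\preceq\operatorname{tr}(S_t^{-1}X_t)S_t$ and $\operatorname{tr}(S_tW_t)\le3\Lambda$. By concavity of $\log\det$,

$$
\operatorname{tr}(X_tW_t)\le3\Lambda\operatorname{tr}(S_t^{-1}X_t)\le3\Lambda(\log\det S_t-\log\det S_{t-1}).
$$

Sum over $t$ and use $S_T=(1+T)S_0$. ∎

As an example, consider dynamics $s'\sim\mathcal N(W_M\varphi(x),I)$ with $\varphi(x)\in\mathbb R^m$ and means of norm at most $B$. Here $\operatorname{hel}_M=2-2e^{-y/8}$, where $y=\|(W_M-W_*)\varphi\|^2\le4B^2$. Lemma 3 gives $D_h=O((1+B^2)m\log2T)$.

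**Lemma 4.** *For any leader and follower, with probability at least $1-2|\mathcal M|e^{-\lambda}$, for all $t$ and $M$,*

$$
\operatorname{def}_t(M_*)\le\lambda,\qquad\sum_{i<t}\sum_h\operatorname{hel}_M(x_{i,h})\le\operatorname{def}_t(M)+2\lambda .
$$

*Proof.* Both $e^{\ell_t(M)-\ell_t(M_*)}$ and

$$
\exp\Big(\tfrac12\big(\ell_t(M)-\ell_t(M_*)\big)+\tfrac12\sum_{i<t}\sum_h\operatorname{hel}_M(x_{i,h})\Big)
$$

are supermartingales. For the second, use $\mathbb E\sqrt{p_M/p_*}=1-\operatorname{hel}_M/2$. Apply Ville's inequality and a union bound. ∎

Let $\mathcal E$ be this event with $\lambda=L$. Algorithm 1 always has $\operatorname{def}_t(M_t)\le3L$. On $\mathcal E$, the definition of $D$ therefore gives $\sum_{t,h}\operatorname{hel}_{M_t}(x_{t,h})\le5DL$. This sum is always at most $2HT$, so

$$
\mathbb E\sum_te_t(M_t)\le5DL+4\delta HT\le6DL.\tag{3}
$$

### A.2 Proof of Theorem 1

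**Step 1: there are few epochs.** Let $N$ be the number of epochs. Consider an epoch with model $M$ that is followed by another epoch. At its start, $\ell(M)-\ell(M_*)\ge-L$. When $M$ is abandoned, $\operatorname{def}(M)>3L$, so on $\mathcal E$ we have $\ell(M)-\ell(M_*)<-2L$. The product of $\sqrt{p_M/p_*}$ over the epoch is thus below $e^{-L/2}\le1/2$.

For each $n$, apply Lemma 2 to all $TH$ transitions. Use the factor $\sqrt{p_{M_t}/p_*}$ inside the $n$-th epoch and the factor $1$ outside it. Membership in the epoch is predictable, so

$$
\Pr[\mathcal E,\ N>n]\le4\,\mathbb E\sum_{t\in\text{epoch }n}e_t(M_t).
$$

Summing over $n$ and using (3) gives $\mathbb E[N\mathbf 1_{\mathcal E}]\le1+24DL\le25DL$.

**Step 2: the follower's guarantee transfers to every plausible model.** Fix $M$. Let $\mathcal F_{M,t}$ be the event that $t$ is the first round with

$$
\operatorname{def}_t(M)\le3L\quad\text{and}\quad\sum_{i\le t}k_i(M)>C.
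$$

This event is determined by the follower's random seed and $\tau_1,\dots,\tau_{t-1}$. Since $d=0$, both players are the same functions of this history in every model. Relative to the process driven by the average kernel, the history therefore has density $e^{\ell_t(M')}$ in model $M'$.

On $\mathcal F_{M,t}$ we have $\ell_t(M_*)\le\ell_t(M)+3L$. The events $\mathcal F_{M,t}$ are disjoint in $t$, so

$$
\Pr\nolimits_*\Big[\bigcup_t\mathcal F_{M,t}\Big]\le e^{3L}\Pr\nolimits_M\Big[\sum_{i\le T}k_i(M)>C\Big]\le e^{-L}.
$$

With probability at least $1-\delta$, none of these events occurs for any $M$. Applying this at the last round of each epoch gives $\sum_tk_t(M_t)\le NC$.

**Step 3: regret.** On $\mathcal E$, the true model is eligible whenever an epoch starts. Hence $J_{M_t}(\theta_t)\ge J_*(\theta(M_*))$ in every round. By Pinsker's inequality and (2), the regret in round $t$ is at most

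$$
\operatorname{TV}(P_{M_t}^{\theta_t},P_{M_t}^{\theta_t,g_t})+\operatorname{TV}(P_{M_t}^{\theta_t,g_t},P_*^{\theta_t,g_t})\le\sqrt{k_t(M_t)/2}+2\sqrt{e_t(M_t)}.
$$

The excluded events have total probability at most $3\delta$. The Cauchy–Schwarz inequality now yields

$$
\mathbb E\operatorname{Reg}\le\sqrt{25DLCT/2}+2\sqrt{6DLT}+\tfrac34\le7\sqrt{DL(1+C)T}.\qquad∎
$$

### A.3 Proof of Lemma 1

Unmarked expectations are under $P^g$, and $\mathbb E_g$ averages over the action at a given state. Put $\sigma_h=(\mathbb Ez(s_h,b_h)^2)^{1/2}$.

We use the following fact twice. For nonnegative numbers with $a_{H+1}=0$,

$$
\sqrt{a_h+y_h}\le\sqrt{a_{h+1}}+c_h\ \text{ for all }h\quad\Longrightarrow\quad\sum_hy_h\le\Big(\sum_hc_h\Big)^2.\tag{4}
$$

Indeed, $B_h=(a_h+\sum_{j\ge h}y_j)^{1/2}$ satisfies $B_h^2\le B_{h+1}^2+2c_h\sqrt{a_{h+1}}+c_h^2\le(B_{h+1}+c_h)^2$.

**Advantages.** For bounded $z$, define $v_z=\mathbb E_g[z+\gamma pv_z]$, with $v_z=0$ on terminal states. Put

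$$
A_z=z+\gamma pv_z-v_z,\qquad\|z\|_g^2=\sum_h\mathbb EA_z(s_h,b_h)^2.
$$

The map $z\mapsto A_z$ is linear, and $\mathbb E_gA_z=0$. Hence, by the Minkowski and Jensen inequalities,

$$
\big(\mathbb Ev_z(s_h)^2+\mathbb EA_z(s_h,b_h)^2\big)^{1/2}\le\big(\mathbb Ev_z(s_{h+1})^2\big)^{1/2}+\sigma_h .
$$

If $\Phi$ is bounded and vanishes on terminal states, then $v_{\gamma p\Phi-\Phi}=-\Phi$. Together with (4), these observations give

$$
\|z\|_g\le\sigma(z),\qquad\|\gamma p\Phi-\Phi\|_g=0.\tag{5}
$$

**The KL bound.** Let $\psi(x)=e^x-1-x$. On $(-\infty,\Gamma]$, the function $2e^\Gamma\psi-\psi'^2$ has derivative $2\psi'(x)(e^\Gamma-e^x)$. It therefore attains its minimum at $x=0$, where it vanishes. Consequently $\sqrt\psi$ is Lipschitz on this interval with constant $c=\sqrt{e^\Gamma/2}$.

Since $g'$ is a policy, $e^u=\mathbb E_ge^w$. In particular, $u\le\Gamma$ and $\gamma pu\le\Gamma$. The local divergence $k(s)=\operatorname{KL}(g(\cdot\mid s)\|g'(\cdot\mid s))$ equals $u-\mathbb E_gw$, which gives the identity

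$$
\psi(u)+k=\mathbb E_g\psi(w).
$$

Moreover, $\sqrt{\psi(w)}\le\sqrt{\psi(\gamma pu)}+c|z|$. Since $\psi$ is convex and nonnegative with $\psi(0)=0$, we have $\psi(\gamma pu)\le p\psi(u)$. Minkowski's inequality yields

$$
\big(\mathbb E\psi(u(s_h))+\mathbb Ek(s_h)\big)^{1/2}\le\big(\mathbb E\psi(u(s_{h+1}))\big)^{1/2}+c\sigma_h .
$$

By (4), $\operatorname{KL}(P^g\|P^{g'})=\sum_h\mathbb Ek(s_h)\le c^2\sigma(z)^2$.

**The TV bound.** The function $K=u-v_z$ satisfies $K=k+\gamma\mathbb E_g\,pK$. Thus $K\ge0$ and $\mathbb EK(s_h)\le\operatorname{KL}(P^g\|P^{g'})$. Also,

$$
w-u=A_z+\gamma pK-K\ge A_z-K.
$$

Using $(1-e^x)_+\le(-x)_+$, we obtain

$$
\operatorname{TV}(P^g,P^{g'})=\mathbb E\Big(1-e^{\sum_h(w-u)}\Big)_+\le\mathbb E\Big(-\sum_hA_z(s_h,b_h)\Big)_++H\operatorname{KL}(P^g\|P^{g'}).
$$

The advantages are martingale differences, so their sum has mean zero and variance $\|z\|_g^2$. By (5), the first term is at most $\sigma(z)/2$. ∎

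### A.4 Proof of Proposition 1

In round $t$, the follower forms $\mathcal C_t=\{M:\operatorname{def}_t(M)\le5L\}$ and computes

$$
\bar Q=r_0^{\theta_t}+\gamma\max_{M\in\mathcal C_t}p_M^{\theta_t}\bar V,\qquad\bar V=\beta\log\int e^{\bar Q/\beta}d\nu .
$$

It plays $g_t=e^{(\bar Q-\bar V)/\beta}$. By Assumption 1, $0\le\bar V\le R$.

Work on the event of Lemma 4 with $\lambda=5L$. Then $M_*\in\mathcal C_t$, so $\bar Q\ge Q_*$ by backward induction. Apply Lemma 1 with the true kernel, $g=g_t$, $w=(Q_*-\bar Q)/\beta$, $u=(V_*-\bar V)/\beta$ and $\Gamma=0$. Here $z^2\le\rho^2\max_{M\in\mathcal C_t}\operatorname{hel}_M$. Therefore

$$
k_t(M_*)\le\tfrac12H\rho^2\,\mathbb E[X_t\mid\text{past}],\qquad X_t=\sum_h\max_{M\in\mathcal C_t}\operatorname{hel}_M(x_{t,h}).
$$

For each $h$, apply the definition of $D_h$ to the maximizing models, with $\Lambda=15L$. This gives $\sum_tX_t\le15DL$. By (1) with $c=2H$ and $\lambda=5L$, the conditional expectations sum to at most $50DL$. The total failure probability is at most $3|\mathcal M|e^{-5L}\le e^{-4L}$. ∎

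### A.5 Proof of Theorem 2

Fix a round $i$ and a model $M$, and suppress $\theta_i$. We use the notation of Appendix A.3 with $p=p_*$, $g=g_*$ and $g'=g_M$. Define

$$
\Delta=\frac{r_M-r_*}\beta,\qquad\xi=\frac{\gamma(p_M-p_*)V_M}\beta,\qquad\Phi=\frac{V_M-V_*}\beta .
$$

We track three measures of error:

$$
F_i(M)=\|\Delta\|_g^2,\qquad\bar e_i(M)=\mathbb E_{P^g}\sum_h\operatorname{hel}_M,\qquad\chi_i(M)=\int\frac{(dP^{g'}-dP^g)^2}{dP^{g'}+dP^g}.
$$

Since $\xi^2\le\rho^2\operatorname{hel}_M$, we have $\sigma(\xi)^2\le H\rho^2\bar e_i(M)$.

The inequality $a\le2a'+2(\sqrt a-\sqrt{a'})^2$, applied to the densities of $P^g$ and $P_*^{\theta_i,g_i}$, gives

$$
\bar e_i(M)\le2e_i(M)+4Hk_i(M_*).\tag{6}
$$

**Step 1: these errors control the leader's value.** Apply Lemma 1 with

$$
w=(Q_M-Q_*)/\beta-v_\Delta,\qquad u=\Phi-v_\Delta .
$$

Then $g'=ge^{w-u}$. Since $(Q_M-Q_*)/\beta=\Delta+\xi+\gamma p\Phi$, we get $z=A_\Delta+\xi$.

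We have $(Q_M-Q_*)/\beta\le\rho$ and $v_\Delta\ge-\rho$, with $v_\Delta=0$ when $d=0$. We may therefore take $e^\Gamma=\kappa$. Furthermore,

$$
\sigma(z)^2\le S_i(M):=2HF_i(M)+2H\rho^2\bar e_i(M).
$$

The likelihood ratio of $P_M^{\theta_i}$ to $P_*^{\theta_i}$ is the product of an action ratio $X$ and a transition ratio $Y$. We have $(1-XY)_+\le(1-X)_++(1-Y)_+$. Taking expectations under $P^g$ and using Lemma 1 and (2),

$$
|J_M(\theta_i)-J_*(\theta_i)|\le\tfrac12\sqrt{S_i(M)}+\tfrac12H\kappa S_i(M)+2\sqrt{\bar e_i(M)}.\tag{7}
$$

If $d=0$, then $F_i=0$, and Steps 2 and 3 are not needed.

**Step 2: actions control the reward error.** Let $y=\log(g'/g)=\Delta+\xi+\gamma p\Phi-\Phi$. By (5), $\|\Delta\|_g\le\sigma(y)+\sigma(\xi)$. Since $|y|\le2\rho$ and $|e^a-1|\ge|a|/(1+|a|)$, we have $y^2\le16\rho^2(e^{y/2}-1)^2$. Hence

$$
\mathbb Ey(s_h,b_h)^2\le16\rho^2\,\mathbb E\operatorname{hel}\big(g(\cdot\mid s_h),g'(\cdot\mid s_h)\big).
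$$

Let $\pi$ and $\pi'$ be the laws of $(s_h,b_h)$ under $P^g$ and $P^{g'}$. Let $\pi''$ draw the state from $\pi$ and the action from $g'$. The last expectation equals $\operatorname{hel}(\pi,\pi'')$, and $\operatorname{hel}(\pi',\pi'')$ is the squared Hellinger distance between the two state marginals. The triangle and data-processing inequalities give

$$
\operatorname{hel}(\pi,\pi'')\le4\operatorname{hel}(P^g,P^{g'})\le4\chi_i(M).
$$

Thus $\sigma(y)^2\le64H^2\rho^2\chi_i(M)$, and

$$
F_i(M)\le128H^2\rho^2\chi_i(M)+2H\rho^2\bar e_i(M).\tag{8}
$$

**Step 3: the action test tolerates follower errors.** Put

$$
f=f_i(M)=\frac{G_i(M)-G_i(M_*)}{G_i(M)+G_i(M_*)}=\frac{dP^{g'}-dP^g}{dP^{g'}+dP^g}\in[-1,1].
$$

Direct calculation gives $\mathbb E_{P^g}f=-\chi_i/2$ and $\mathbb E_{P^g}f^2\le\chi_i$.

Let $Z=f/8+f^2/64$. Then $e^{f/8}\le1+Z$ and $Z^2\le f^2/50$. For the actual law $P=P_*^{\theta_i,g_i}$, the variational formula for KL gives

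$$
\mathbb E_PZ\le k_i(M_*)+\log\mathbb E_{P^g}e^Z\le k_i(M_*)+\mathbb E_{P^g}[Z+Z^2]\le k_i(M_*)-\chi_i/40 .
$$

Hence $\mathbb E_Pe^{f/8}\le\exp(k_i(M_*)-\chi_i/40)$. By Ville's inequality, with probability at least $1-\delta$, for all $t$ and $M$,

$$
\sum_{i<t}\Big(\frac{f_i(M)}8+\frac{\chi_i(M)}{40}\Big)\le L+\sum_{i<t}k_i(M_*).
$$

Suppose also that $\sum_ik_i(M_*)\le C$. Then $M_*\in\mathcal V_t$ for all $t$. Every $M\in\mathcal V_t$ has $\sum_{i<t}f_i(M)\ge-8(L+C)$, and therefore

$$
\sum_{i<t}\chi_i(M)\le80(L+C).\tag{9}
$$

**Step 4: summation.** Let $\mathcal G$ be the intersection of the following events:

- the event $\mathcal E$;
- the follower's guarantee $\sum_ik_i(M_*)\le C$;
- the event of Step 3;
- inequality (1) for $X_i=\sum_h\operatorname{hel}_M(x_{i,h})$ and $\lambda=L$, for every $M$.

Then $\Pr[\mathcal G]\ge1-2/T$. On $\mathcal G$, the true model is always eligible. Thus $M_t\in\mathcal V_t$ and $J_{M_t}(\theta_t)\ge J_*(\theta(M_*))$.

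Lemma 4, (1) and (6) give $\sum_{i<t}\bar e_i(M_t)\le28H(L+C)$. With (8) and (9), this yields

$$
\sum_{i<t}F_i(M_t)=O\big(H^2\rho^2(L+C)\big).
$$

Every single term also satisfies $F_i(M)\le\sigma(\Delta)^2\le H^2\rho^2$.

By linearity of advantages, $F_i(M)=(\omega_M-\omega_*)^\top I_i(\omega_M-\omega_*)$ for a positive semidefinite matrix $I_i$ that does not depend on $M$. Lemma 3 therefore gives

$$
\sum_tF_t(M_t)=O\big(dH^2\rho^2(L+C)\log2T\big)\quad\text{on }\mathcal G.
$$

By (3) and (6), $\mathbb E[\mathbf 1_{\mathcal G}\sum_t\bar e_t(M_t)]\le12DL+4HC$. Hence $\mathbb E[\mathbf 1_{\mathcal G}\sum_tS_t(M_t)]=O(\Psi)$.

On $\mathcal G$, the regret in round $t$ is at most $J_{M_t}(\theta_t)-J_*(\theta_t)+\sqrt{k_t(M_*)/2}$. Summing (7) and applying the Cauchy–Schwarz inequality gives $O(\sqrt{\Psi T}+H\kappa\Psi)$. The complement of $\mathcal G$ contributes at most $2$. ∎

### A.6 Proof of Theorem 3

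In all instances, $\gamma=1$, the measure $\nu$ is uniform on $\{0,1\}$, and rewards are paid at the last step. The leader's return is $1$ if the follower enters and $0$ otherwise.

**The quiz.** Let $n=\lceil\rho\rceil$, and choose a prime $q\in[64n^2/\eta^2,128n^2/\eta^2]$. Models are indexed by polynomials $y$ over $\mathbb F_q$ of degree less than $2n$, so $|\mathcal M|=q^{2n}$.

A configuration $\theta$ assigns a distribution over answers $a\in\mathbb F_q$ to each question $i\in\mathbb F_q$. Its *score* is $\mu(\theta,y)=\Pr[a=y(i)]$, where $i$ is uniform.

For each $\theta$, at most $2/\eta$ polynomials have score at least $\eta$. This is the usual Johnson-type bound. Otherwise, take $j=\lceil2/\eta\rceil\le3/\eta$ of them. Distinct polynomials agree at fewer than $2n$ points, so inclusion–exclusion gives the contradiction

$$
1\ge j\eta-\frac{j^2}2\cdot\frac{2n}q\ge2-\frac{9n}{\eta^2q}>1.
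$$

**Instance (a).** Action $1$ at the first step enters and leads to the state $(i,a,y(i))$. This state pays $R$ if its last two coordinates agree and $0$ otherwise. Action $0$ leads to a fixed state that pays $R$.

The reward function is known. The quantity $\operatorname{hel}_M$ depends only on the step and the action, so $D=O(\log2T)$. The best response enters with odds $e^{-\rho(1-\mu)}$.

**Instance (b).** The follower chooses $m=\lfloor\rho/\log2\rfloor$ bits, one per step, and enters if all of them equal $1$. The state records whether all bits so far equal $1$. The pair $(i,a)$ is then drawn and added to the state, whether or not the follower entered.

The reward is $R\,\mathbf 1[a=y(i)]$ after entry and $R\,\mathbf 1[a\ne y(i)]$ otherwise. Transitions are known, so $D=H$, and Assumption 1 holds with $d=q^2$.

The best response draws each bit string with probability proportional to $\exp(\text{expected reward}/\beta)$. Its entry odds are therefore $e^{\rho(2\mu-1)}/(2^m-1)$, where $e^\rho/4\le2^m-1\le e^\rho$.

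Take $\kappa=e^\rho$ in (a) and $\kappa=e^{2\rho}$ in (b). In both instances, the optimal leader value is at least $1/2$. A score below $\eta$ gives entry probability at most $4\kappa^{-(1-\eta)}$.

**A verifying follower for (a).** This follower holds a fixed guess of the polynomial and enters in the first $n$ rounds. If all revealed values match the guess, it best responds to the guess from then on. Otherwise it enters for $4n$ more rounds and then best responds to a polynomial consistent with its observations. It always plays uniformly at the last step.

Each forced entry has loss at most $\rho+\log2\le2\rho$. The total loss is thus at most $C=10n\rho$, unless one of two failures occurs:

- A wrong guess passes the check. This has probability at most $(2n/q)^n$.
- The further $4n$ questions contain fewer than $2n$ distinct values. Then at least $2n$ draws are repeats, which has probability at most $2^{4n}(2n/q)^{2n}$.

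Since $q\ge64n^2$, these probabilities sum to at most $q^{-n/2}=|\mathcal M|^{-1/4}$. Since $4T\le e^\rho\le|\mathcal M|^{1/4}$, this is at most $e^{-L/5}$. The guarantee holds for every guess in every model. For the lower bound, we pair each model with the follower whose guess is correct.

**A prior-free follower for (b).** This follower stores the pairs $(i,a)$ that its rewards have shown to be correct. Let $\underline\mu_t\le\mu(\theta_t,y)$ be the probability of a stored pair under $\theta_t$. The follower responds as if the score were $\underline\mu_t$.

Its log-odds of entry are off by $2\rho(\mu(\theta_t,y)-\underline\mu_t)$, and this number bounds $k_t$. The difference $\mu(\theta_t,y)-\underline\mu_t$ is the conditional probability of storing a new pair, and at most $q$ pairs are ever stored. By (1) with $\lambda=4L$, the follower is $C$-prior-free with $C=4\rho(q+4L)$. Its entry probability never exceeds that of the best response.

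**The regret bound in (a) and (b).** Draw $y$ uniformly. For the verifying follower, condition on the first $n$ rounds and consider only later rounds. In every case, $y$ is then uniform on a set of at least $q^n\ge e^{2\rho}/\eta$ polynomials.

Conditional on no entry, an episode has a law that does not depend on $y$. We can therefore couple the interaction, until its first entry, with a fictitious run that has no entries and is independent of $y$.

The probability that some configuration in the fictitious run has score at least $\eta$ is at most $2T/(\eta q^n)\le1/8$. The probability that the real run has an entry in a round with score below $\eta$ is at most $4T\kappa^{-(1-\eta)}\le1/8$.

The leader's expected total return is thus at most $n+T/4$. Its regret, averaged over $y$, is at least $T/2-(n+T/4)=T/4-n$. Some $y$ attains this bound.

**Instance (c).** Let $m=\lceil4\rho^2\rceil$, $\Theta=\{1,\dots,m\}$ and $\varepsilon=1/(4\sqrt T)$. Staying out pays $R/2$. Entering leads to a state $x\in\{\pm1\}^m$ that pays $R(1+x_\theta)/2$. In model $j$, the coordinates of $x$ are independent and have mean zero, except that $\mathbb Ex_j=\varepsilon$. As in (a), $D=O(\log2T)$.

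The entry probability is $1/2$ for $\theta\ne j$ and $1/2+\alpha$ for $\theta=j$, where

$$
\alpha=\tfrac12\tanh(\rho\varepsilon/4)\in[\rho\varepsilon/9,\ \rho\varepsilon/8].
$$

Let $N_j$ count the rounds with $\theta_t=j$. Let $\mathbb P_0$ be the law of the interaction when all coordinates have mean zero, and choose $j$ with $\mathbb E_0N_j\le T/m$. The KL divergence from a fair sign to a sign with mean $a$ is at most $a^2$ for $|a|\le1/2$. The chain rule therefore gives

$$
\operatorname{KL}(\mathbb P_0\|\mathbb P_j)\le T\varepsilon^2+4\alpha^2T/m\le\tfrac18 .
$$

By Pinsker's inequality, $\mathbb E_jN_j\le T/m+T/4\le T/2$. The regret in model $j$ is at least $\alpha T/2\ge\rho\sqrt T/72$. ∎
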